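# Minimax Rates for Deconvolution of the Entire Law of a Stationary Process

Claude

*Autonomous unpublished manuscript*

A real stationary process with bounded second moment is observed in additive i.i.d. noise of known law. We study how well its $p$-dimensional distributions can be estimated in Wasserstein distance per coordinate, for $1\le p\le\infty$; the case $p=\infty$ is Ornstein's distance between processes. Dependence is measured by coupling coefficients. Suppose that the noise has a finite moment of some positive order and that its characteristic function decays exponentially with order $\beta$. If the coefficients are bounded by $Bj^{-\gamma}$, $0<\gamma<1$, the minimax risk is of order $\min\{(p/\log n)^{1/\beta},(\log n)^{-\gamma/(1+\gamma\beta)}\}$, uniformly in $p$. The exponent stops improving at $\gamma=1$: for every positive summable bound on the coefficients, however rapidly decreasing, the risk for the entire process is $(\log n)^{-1/(1+\beta)+o(1)}$. For Gaussian noise the exponent $1/2$ of each fixed marginal thus becomes $1/3$. Noise characteristic functions with algebraic decay are also treated.

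AMS subject classifications: 62G05, 62C20, 62M09, 60G10.

Key words and phrases: deconvolution, stationary processes, Ornstein distance, minimax rates, finite dependence, secret sharing.

## I. INTRODUCTION

A real stationary process $\{X_i\}_{i=-\infty}^{\infty}$ with unknown law $\mu$ is observed through

$$Y_i=X_i+\varepsilon_i,\qquad i=1,\dots,n. \tag{1.1}$$

The $\varepsilon_i$ are i.i.d., independent of the signal, and have a known characteristic function $\phi_h$. We write $\mu_p$ for the law of $(X_1,\dots,X_p)$ and put $L=\log n$.

For i.i.d. signals, optimal rates of density deconvolution were found by Carroll and Hall [2] and Fan [7]. Masry [13, 14] constructed kernel estimators of the density of $\mu_p$ for mixing signals and proved their asymptotic normality. In his results dependence has no first-order effect. Moreover, when $\phi_h$ decays exponentially with order $\beta$, the logarithmic rate has the same exponent for every fixed $p$. For independent vectors and such noise, Dedecker and Michel [4] showed that the minimax Wasserstein rate is $L^{-1/\beta}$ in every fixed dimension. Recent results for algebraic decay are due to Rousseau and Scricciolo [17] and Scricciolo [18].

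These works keep the dimension fixed. Many characteristics of a signal, such as its distortion-rate function, involve blocks of unbounded length, and the distance suited to them is Ornstein's (Gray, Neuhoff, and Shields [9]). For noiseless observations from a finite alphabet, consistency in this distance was established by Ornstein and Weiss [16]. Error bounds were given by Csiszár and Talata [3] and, for the related optimal joining cost, by O'Connor, McGoff, and Nobel [15]. We know of no corresponding rates for the model (1.1).

We ask whether the dimension-free rate, and the irrelevance of dependence, extend from the marginals to the process. Neither does. Our signals have $EX_0^2\le1$ and coupling coefficients $\delta_j$ in the sense of (1.5) below. The two principal results concern noise with exponential decay of order $\beta$ and a finite moment of some positive order.

Theorem 3.1 shows that for $\delta_j=Bj^{-\gamma}$, $0<\gamma<1$, the minimax risk for $\mu_p$ is of order

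$$r_n(p;\gamma)=\min\{(p/L)^{1/\beta},\ L^{-\gamma/(1+\gamma\beta)}\}, \tag{1.2}$$

with constants that do not depend on $p\in\{1,2,\dots,\infty\}$. It is attained by Masry's estimator with a suitable block length.

Letting $\gamma\to\infty$ in (1.2) suggests that rapidly decaying dependence restores the rate $L^{-1/\beta}$. Theorem 4.1 shows that this is false. For every positive summable sequence $\delta$, the risk is $r_n(p;1)L^{o(1)}$. The proof hides a long error-correcting code in a process whose range of dependence is bounded.

Section II treats algebraic decay, where the exponent for the entire process is the same as without noise. It also shows that the $\rho$-mixing and strong mixing conditions of [14] do not permit uniformly consistent estimation of the process. Sections III and IV contain the two principal results.

We now fix the notation. For laws $\nu,\nu'$ on $R^p$, let $W(\nu,\nu')$ be the infimum of $E\sum_{i=1}^p|U_i-U_i'|$ over all couplings of $\mathbf U\sim\nu$ and $\mathbf U'\sim\nu'$. Put

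$$\bar d_p(\mu,\mu')=p^{-1}W(\mu_p,\mu'_p),\qquad \bar d_\infty=\sup_p\bar d_p . \tag{1.3}$$

For finite $p$ we also allow a law on $R^p$ as an argument. For stationary laws, $\bar d_\infty$ is the infimum of $E|X_0-X_0'|$ over stationary couplings [9]. Cutting a block into $\lfloor p/p'\rfloor$ shorter ones shows that, for stationary laws,

$$\bar d_p\ge\tfrac12\bar d_{p'}\qquad\text{whenever } p'\le p. \tag{1.4}$$

Let $\delta=\{\delta_j\}_{j\ge1}$ be nonnegative. The class $\mathscr C(\delta)$ consists of the stationary laws with $EX_0^2\le1$ that have the following property. On some probability space there is a sequence $\{X_j^*\}_{j\ge1}$, distributed as $\{X_j\}_{j\ge1}$ and independent of $\{X_i\}_{i\le0}$, such that

$$E|X_j-X_j^*|\le\delta_j,\qquad j\ge1. \tag{1.5}$$

Coupling conditions of this kind are standard (compare Dedecker and Prieur [5]). They cover causal functions of i.i.d. sequences and absolutely regular processes (see Corollary 4.1). We set $\bar\delta_k=k^{-1}\sum_{j\le k}\delta_j$.

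Fix $B>0$. For $0<\gamma<1$ let $\mathscr C_\gamma=\mathscr C(\{Bj^{-\gamma}\})$, and let $\mathscr C_1$ be the union of the classes $\mathscr C(\delta)$ with $\sum_j\delta_j\le B$. In either case $\bar\delta_k\le Ck^{-\gamma}$.

A stationary process is $m$-dependent if $\{X_i\}_{i\le0}$ and $\{X_i\}_{i>m}$ are independent. Such a process belongs to $\mathscr C(\delta)$ whenever

$$EX_0^2\le1,\qquad 2E|X_0|\le\min_{j\le m}\delta_j . \tag{1.6}$$

Indeed, keep $X_j^*=X_j$ for $j>m$ and draw the first $m$ terms afresh from their conditional law given the later ones.

The minimax risk is

$$R_n(p;\mathscr C)=\inf_{\hat\mu}\sup_{\mu\in\mathscr C}E\,\bar d_p(\hat\mu,\mu).$$

Here $\hat\mu$ is based on $Y_1,\dots,Y_n$. It is a law on $R^p$ if $p<\infty$ and a stationary law if $p=\infty$. The letters $c,C$ denote positive constants that do not depend on $n$ or $p$.

Our estimator is built from that of [14]. Let $K$ be an even probability density with finite variance whose Fourier transform $\phi_K$ vanishes outside $[-1,1]$, for example $K(x)\propto x^{-4}\sin^4(x/4)$. For a block length $k$, a bandwidth $b$, and $N=n-k+1$, put

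$$V_b(x)=\frac1{2\pi}\int e^{-itx}\frac{\phi_K(bt)}{\phi_h(t)}\,dt,\qquad \hat f(\mathbf x)=\frac1N\sum_{j=0}^{N-1}\prod_{i=1}^kV_b(x_i-Y_{j+i}). \tag{1.7}$$

Let $\hat\nu$ be the law on the cube $Q=[-k/b,k/b]^k$ with density proportional to the positive part of $\hat f$. If that part vanishes on $Q$, let $\hat\nu$ be uniform on $Q$. Let $\hat\mu$ be the stationary law obtained by concatenating independent blocks with law $\hat\nu$ and shifting by an offset uniform on $\{0,\dots,k-1\}$. This last step is the usual block construction of ergodic theory (see [15]). The following bound is proved in the Appendix.

PROPOSITION 1.1. *Suppose that $\phi_h$ has no zeros, and put $\Lambda(b)=\sup_{|t|\le1/b}|\phi_h(t)|^{-2}$ and $\ell=\lfloor\sqrt n\rfloor$. If $\mu\in\mathscr C(\delta)$, $1\le k\le\ell$, and $0<b\le1$, then*

(a) $E\,\bar d_k(\hat\nu,\mu)\le C\{b+\bar\delta_\ell+n^{-1/4}(k\Lambda(b)/b^2)^{2k}\}$, *where $C$ depends only on $K$;*

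(b) $\bar d_\infty(\hat\mu,\mu)\le\bar d_k(\hat\nu,\mu)+\bar\delta_k$.

All lower bounds use Le Cam's argument in the following form.

LEMMA 1.1. *Let $\mu^0\in\mathscr C$, and let $\mu^G\in\mathscr C$ depend on a random index $G$, with $\bar d_p(\mu^0,\mu^G)\ge a$ for every $G$. Suppose that the law of $(Y_1,\dots,Y_n)$ under $\mu^0$ and its average law under $\mu^G$ are within $1/2$ in total variation. Then $R_n(p;\mathscr C)\ge a/8$.*

*Proof.* Reject $\mu^0$ when the estimator is at distance at least $a/2$ from it. The two error probabilities sum to at least $1/2$, and each error entails a loss of at least $a/2$. ∎

## II. MINIMAX RATES FOR THE CLASS OF $\phi_h(t)$ WITH ALGEBRAIC DECAY

*Assumption 2.1.* $|\phi_h(t)|\ge c(1+|t|)^{-\beta}$ for all $t$ and some $\beta\ge0$.

Gamma and Laplacian noise satisfy this assumption, and so does $\varepsilon_i\equiv0$. Let $\mu^U$ be the law of an i.i.d. sequence uniform on $[0,1]$.

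LEMMA 2.1. *Let $\mu$ be stationary, and let $A$ and $J$ be constants. Suppose that, for every $p$, $\mu_p$ is concentrated within $\ell^1$-distance $p/(32J)$ of a set of at most $AJ^p$ points. Then $\bar d_\infty(\mu,\mu^U)\ge3/(32J)$.*

*Proof.* An $\ell^1$-ball of radius $p/(8J)$ has volume $(p/(4J))^p/p!\le(e/(4J))^p$. Hence $\bar d_p(\mu,\mu^U)\ge\{1-A(e/4)^p\}\,3/(32J)$. Let $p\to\infty$. ∎

THEOREM 2.1. *Under Assumption 2.1 the following hold for all large $n$.*

(a) *For $0<\gamma\le1$,*

$$c(\log L/L)^\gamma\le R_n(\infty;\mathscr C_\gamma)\le C(\log L/L)^\gamma .$$

(b) *If $\delta_j>0$ for all $j$ and $\sum_j\delta_j<\infty$, then*

$$c/L\le R_n(\infty;\mathscr C(\delta))\le C\log L/L .$$

*Remark 2.1.* For fixed $p$, the variance in [14] is of order $1/(nb^{(2\beta+1)p})$, so $\beta$ enters the exponent of the rate. For the entire process it affects only the constants in these bounds.

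*Proof of Theorem 2.1.* Take $k=\lfloor cL/\log L\rfloor$ and $b=1/k$ in Proposition 1.1. For small $c$ we have $(k\Lambda(b)/b^2)^{2k}\le n^{1/8}$, which gives both upper bounds. Since adding noise cannot increase total variation, it suffices to prove the lower bounds without noise.

For (a), let $k=\lceil3L/(\gamma\log L)\rceil$ and $J=\lceil k^\gamma/B\rceil$. Let $Z_t$ be uniform on $\{0,\dots,J-1\}$ and $U_t$ uniform on $[0,1]$, all independent. For a function $G$ with values in $\{0,\dots,31\}$, let $\mu^G$ be the law of

$$X_t=\frac1J\Big(Z_t+\frac{G(Z_{t-k},\dots,Z_{t-1})+U_t}{32}\Big).$$

Resampling $\{Z_t\}_{t\le0}$ changes $X_j$ by at most $1/J$ for $1\le j\le k$, and not at all for $j>k$. Thus $\mu^G\in\mathscr C_\gamma$. Lemma 2.1, with $A=32^k$, gives $\bar d_\infty(\mu^G,\mu^U)\ge3/(32J)$.

Now choose $G$ uniformly at random. Its $n$ arguments are distinct except with probability at most $n^2J^{-k}\to0$, and at distinct arguments its values are independent and uniform. The average law of $(X_1,\dots,X_n)$ is therefore within $o(1)$ of $\mu^U_n$, and Lemma 1.1 applies.

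For (b), let $k=\lceil3\log_2n\rceil$. Let $M_t$ be Bernoulli with mean $1/k$ and let $Z_t,U_t$ be fair bits, all independent. Call $(s,t]$ a long block if $s$ and $t$ are consecutive times with $M_s=M_t=1$ and $t-s\ge k$. Put $F_t=U_t$, except at the last site of a long block, where $F_t$ is chosen so that

$$F_{s+1}+\dots+F_t\equiv G(Z_{t-k+1},\dots,Z_t)\pmod 2. \tag{2.1}$$

Here $G$ is a binary function. Let $\mu^G$ be the law of $X_t=a(4M_t+2Z_t+F_t)$, where $a=\min(1,\delta_1)/14$. Let $\mu^0$ be the i.i.d. law obtained with $F_t\equiv U_t$.

The sequence $\{X_t\}_{t\le-1}$ is a function of the variables $(M_t,Z_t,U_t)$, $t\le-1$. These can affect $\{X_t\}_{t\ge1}$ only if $M_0=0$, and then only through $F_\tau$, where $\tau$ is the first positive time with $M_\tau=1$. In that case $F_\tau$ is a fair bit conditionally on all the underlying variables other than $U_0$ and $U_\tau$, and these two affect no other $X_t$, $t\ge1$. Hence $\mu^G$ is 1-dependent, and $\mu^G\in\mathscr C(\delta)$ by (1.6).

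With probability at least $c$, a window of length $3k$ contains a long block together with its left endpoint. Under $\mu^0$ the first such block violates (2.1) with probability $1/2$, while under $\mu^G$ it never does. Thus $\bar d_{3k}(\mu^0,\mu^G)\ge c/k$. For a uniformly random $G$, the total variation distance is at most $n^22^{-k}\to0$, as before. ∎

The next result explains why we use (1.5) in place of the conditions of [14]. Let $\rho(j)$ be the maximal correlation between $\{X_i\}_{i\le0}$ and $\{X_i\}_{i\ge j}$. It dominates the strong mixing coefficient.

PROPOSITION 2.1. *Let $0<\lambda<1$, and let $\mathscr C$ be the class of $[0,1]$-valued stationary processes with $\rho(j)\le\lambda^j$ for all $j\ge1$. For any noise law, $\inf_nR_n(\infty;\mathscr C)>0$.*

*Proof.* For some $J$ there are arbitrarily large $J$-regular graphs whose random walk operator has norm at most $\lambda$ on functions of mean zero [11]. Take one with $v$ vertices, a permutation $\Pi$ of the vertices, and a function $G$ from the vertices to $[0,1]$. Let $S_t$ be the stationary Markov chain, with uniform marginal, that moves to a uniform neighbor and then applies $\Pi$. Its operator obeys the same norm bound, so $X_t=G(S_t)$ belongs to $\mathscr C$. By Lemma 2.1 its law is at distance at least $3/(32J)$ from $\mu^U$.

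Choose $\Pi$ uniformly, and choose the values of $G$ independently and uniformly. As long as $S_1,\dots,S_t$ are at mutual distances greater than 2, the next argument of $\Pi$ is new. So $S_1,\dots,S_n$ are distinct except with probability at most $n^2(1+J^2)/(v-n)$. When they are distinct, $X_1,\dots,X_n$ are i.i.d. uniform. Take $v$ large and apply Lemma 1.1. ∎

## III. MINIMAX RATES FOR THE CLASS OF $\phi_h(t)$ WITH EXPONENTIAL DECAY

*Assumption 3.1.* For some positive constants $\beta,c_1,c_2,C,\kappa$,

(i) $\exp\{-c_1(1+|t|^\beta)\}\le|\phi_h(t)|\le C\exp\{-c_2|t|^\beta\}$ for all $t$;

(ii) $E|\varepsilon_0|^\kappa<\infty$.

Condition (i) follows from Assumption 3.1(i)–(ii) of [14], and it implies that the noise has a density $h$. Gaussian noise has $\beta=2$ and Cauchy noise has $\beta=1$.

The following lemma is proved in the Appendix. Part (b) combines the high-frequency perturbations usual in deconvolution [2, 4, 7] with a reduction from noise to erasures that is familiar in cryptography (Duc, Dziembowski, and Faust [6]).

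LEMMA 3.1. *Let Assumption 3.1 hold and let $\omega\ge1$. Let $f$ be a probability density with $\int x^2f\le1$ whose Fourier transform vanishes outside $[-\omega/2,\omega/2]$.*

(a) *If $u$ is bounded and has period $2\pi/\omega$, then $\int fu$ equals the mean of $u$ over a period.*

(b) *Let $u_1,\dots,u_q$ have period $2\pi/\omega$ and mean 1, with $0\le u_i\le2q$. There are positive constants $c_3,C_3$, depending only on the noise, such that if $\theta=C_3q^2\exp(-c_3\omega^\beta)<1$, then*

$$(fu_i)*h=(1-\theta)g_0+\theta g_i,\qquad i=1,\dots,q, \tag{3.1}$$

*for some probability densities $g_0,\dots,g_q$.*

We read (3.1) as follows. Suppose that a symbol $F_t$ selects the density $fu_{F_t}$ of $X_t$. Then the observations can be generated by declaring each site *exposed*, independently with probability $\theta$, and using $F_t$ only at exposed sites.

THEOREM 3.1. *Let Assumption 3.1 hold and let $0<\gamma\le1$. There are $c$, $C$, and $n_0$ such that, for all $n\ge n_0$ and all $1\le p\le\infty$,*

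$$c\,r_n(p;\gamma)\le R_n(p;\mathscr C_\gamma)\le C\,r_n(p;\gamma),$$

*where $r_n$ is given by (1.2). In particular, $R_n(\infty;\mathscr C_\gamma)$ is of order $(\log n)^{-\gamma/(1+\gamma\beta)}$.*

*Remark 3.1.* For fixed $p$ we recover the rate $L^{-1/\beta}$ of [4]. Its constant grows like $p^{1/\beta}$ until $p$ reaches

$$k_n=L^{1/(1+\gamma\beta)}.$$

Beyond that length it is optimal in order to treat successive blocks of length $\lfloor k_n\rfloor$ as independent.

*Remark 3.2.* The estimator depends on the signal class only through $\gamma$. By Proposition 1.1, the version for $p=\infty$ and $\gamma=1$ is also uniformly consistent on every $\mathscr C(\delta)$ with $\delta_j\to0$.

*Proof of Theorem 3.1.* Put $p_*=\min(p,k_n)$, so that $r_n(p;\gamma)=(p_*/L)^{1/\beta}$.

For the upper bound take $k=\lfloor p_*\rfloor$ and $b=(32c_1k/L)^{1/\beta}$. Since $k_n\log L=o(L)$, we have $b\le1$ for large $n$, and $(k\Lambda(b)/b^2)^{2k}\le n^{1/8+o(1)}$ uniformly in $p$. Also $\bar\delta_\ell\le Cn^{-\gamma/2}$. Proposition 1.1(a) gives $E\bar d_k(\hat\nu,\mu)\le Cb$, which settles the case $p\le k_n$. If $p>k_n$, use part (b) and $\bar\delta_k\le Ck_n^{-\gamma}=Cr_n(p;\gamma)$.

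For the lower bound we need a code. By the Gilbert–Varshamov bound applied to the dual code [12], there are $c_0\in(0,1)$ and $k_0$ with the following property. For each $k\ge k_0$ there is a set $\mathscr V\subset\{-1,1\}^k$ with $|\mathscr V|\le e^{k/64}$ such that any $\lfloor c_0k\rfloor$ coordinates of a uniform element of $\mathscr V$ are independent fair signs. Enlarge $k_0$ so that $ke^{-k/64}\le1/(8e)$ for $k\ge k_0$.

Let $k=\lfloor p_*/2\rfloor$ if this is at least $k_0$. Otherwise let $k=1$ and $\mathscr V=\{1\}$. In both cases $k\ge cp_*$ and $2k-1\le p$. Put

$$\omega=(AL/k)^{1/\beta},$$

where $A$ is a large constant. Then $\omega\to\infty$ uniformly in $p$. Fix a density $f(x)\propto x^{-4}\sin^4(ax)$, with $a$ so large that $\int x^2f\le1/2$. Lemma 3.1 applies to $f$ for large $n$.

Let $M_t$ be i.i.d. Bernoulli variables with mean $1/k$. Call $s$ a *start* if $M_s=1$ and $M_t=0$ for $s-k<t<s$. Starts are at least $k$ apart, and each site is a start with probability at least $1/(ek)$. Attach to every site an independent uniform element of $\mathscr V$ and an independent fair sign. At each start $s$, let $(F_s,\dots,F_{s+k-1})$ be the element attached to $s$. At the sites outside these blocks, let $F_t$ be the attached sign.

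Given $\{F_t\}$, let the $X_t$ be independent with densities $f(x)(1+F_t\cos\omega x)$, and call the resulting law $\mu^1$. Let $\mu^0$ be the law obtained when the $F_t$ are i.i.d. fair signs. Thus $\mu^0$ is i.i.d. with density $f$.

We first check that $\mu^1\in\mathscr C_\gamma$. Clearly $EX_0^2\le1$. If $\psi$ is 1-Lipschitz with $\psi(0)=0$, integration by parts gives

$$\Big|\int\psi(x)f(x)\cos\omega x\,dx\Big|\le\omega^{-1}\int(f+|xf'|).$$

By Kantorovich duality, the two conditional laws of $X_t$ are within $C/\omega$ in $W$. Generate $X_t$ from a uniform variable $U_t$ by the quantile transform, which realizes this distance.

The sign $F_t$ depends only on the variables attached to the sites $t-2k+2,\dots,t$. Resample those attached to sites $t\le0$, and keep the $U_j$, $j\ge1$. This gives (1.5) with $\delta_j=C/\omega$ for $j\le2k$ and $\delta_j=0$ afterwards. Since $k^{1+\gamma\beta}\le L$, we have $C/\omega\le B(2k)^{-\gamma}$ when $A$ is large. Hence $\mu^1\in\mathscr C_\gamma$.

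Next we separate the two laws. By Lemma 3.1(a), $\cos\omega X_t$ has mean zero under $\mu^0$, while $F_t\cos\omega X_t$ has conditional mean $1/2$ given $F_t$. If $k=1$, this gives $\bar d_1(\mu^0,\mu^1)\ge1/(2\omega)$. If $k\ge k_0$, consider the following function on $R^{2k-1}$, which is $\omega$-Lipschitz for the $\ell^1$-norm:

$$\Psi(\mathbf x)=\Big(\max_{1\le s\le k}\ \max_{\mathbf v\in\mathscr V}\ \sum_{i=1}^kv_i\cos\omega x_{s+i-1}-\frac k4\Big)_+ .$$

With probability at least $1/e$ there is a start in $\{1,\dots,k\}$, so $E\Psi\ge k/(4e)$ under $\mu^1$. Under $\mu^0$, Hoeffding's inequality gives $E\Psi\le k^2|\mathscr V|e^{-k/32}\le k/(8e)$. In both cases, by (1.4),

$$\bar d_p(\mu^0,\mu^1)\ge c/\omega\ge c\,r_n(p;\gamma). \tag{3.2}$$

Finally, apply Lemma 3.1(b) to the functions $1\pm\cos\omega x$, and condition on the starts and the exposed sites. If no block contains more than $\lfloor c_0k\rfloor$ exposed sites, then the exposed signs are i.i.d. and fair under both laws. At most $2n$ possible blocks meet $\{1,\dots,n\}$. The total variation distance between the two laws of the observations is therefore at most

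$$2n\,2^k\theta^{c_0k}\le2n\,C^k\exp(-c_0c_3AL).$$

Since $k\le L$, this tends to zero when $A$ is large. Lemma 1.1 and (3.2) complete the proof. ∎

## IV. SATURATION OF THE RATE UNDER RAPIDLY DECAYING DEPENDENCE

The process $\mu^1$ of Section III remembers its past for about $k$ steps, so it is of little use when $\delta_k$ is very small. Nevertheless the exponent for $\gamma=1$ persists.

THEOREM 4.1. *Let Assumption 3.1 hold. Let $\delta_j>0$ for all $j$, with $\sum_j\delta_j<\infty$, and let $\eta>0$. There are $C$ and $n_0$ such that, for all $n\ge n_0$ and all $1\le p\le\infty$,*

$$L^{-\eta}\,r_n(p;1)\le R_n(p;\mathscr C(\delta))\le C\,r_n(p;1). \tag{4.1}$$

*The lower bound remains true for the subclass of $m$-dependent processes, where $m$ depends only on $\eta$ and $\beta$. In particular,*

$$R_n(\infty;\mathscr C(\delta))=(\log n)^{-1/(1+\beta)+o(1)}.$$

COROLLARY 4.1. *Let Assumption 3.1 hold, and let $a_j>0$ with $\sum_ja_j^{1/2}<\infty$. Let $\mathscr M(A)$ be the class of stationary laws with $EX_0^2\le1$ whose coefficient of absolute regularity at each lag $j$ is at most $Aa_j$. For every $A$,*

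$$R_n(\infty;\mathscr M(A))=O(L^{-1/(1+\beta)}).$$

*For every $\eta>0$ there is an $A$ for which this risk is at least $L^{-1/(1+\beta)-\eta}$ for all large $n$.*

To deduce the corollary, use the maximal coupling of Berbee [1]. It provides a copy $X^*$, independent of the past, such that $P[X_i\ne X_i^*\text{ for some }i\ge j]$ equals the coefficient of absolute regularity at lag $j$, for every $j$. Thus (1.5) holds with $\delta_j=2(Aa_j)^{1/2}$. Conversely, for large $A$, the class $\mathscr M(A)$ contains all $m$-dependent laws with $EX_0^2\le1$.

*Remark 4.1.* For i.i.d. signals $\bar d_\infty=\bar d_1$, and the rate is $L^{-1/\beta}$. By Theorem 4.1, dependence of a sufficiently large fixed range already lowers the exponent.

*Remark 4.2.* We do not determine the exponent for a given fixed $m$, nor the size of the $L^{o(1)}$ factor. The signals used in Sections III and IV are unbounded, and no claim is made for signals confined to a fixed interval.

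*Remark 4.3.* The construction writes a code in the fine digits of the signal. The code is Shamir's secret sharing scheme [19], concatenated with itself in the manner of Forney [8]. A codeword of length about $k$ can then be produced with a memory of only $O(\log k)$ symbols. We replace this memory by an independent one at every step and write the change in the coarse digits. An observer of a whole stretch can undo the changes, but one missing step makes the past and the future independent.

We first describe the discrete scheme. Let $q$ be an odd prime and $\mathbb F$ the field with $q$ elements, and put

$$D=(q-1)/2,\qquad r=8q\log(4q).$$

Fix a depth $H\ge1$ and a secret $\sigma\in\{0,1\}$. To each *step* $j\in\mathbb Z$ attach the following variables, all independent:

- a level $l_j\in\{0,\dots,H\}$ with $P[l_j\ge i]=r^{-i}$ for $0\le i\le H$;
- points $a_{j,1},\dots,a_{j,H}$, uniform on $\mathbb F\setminus\{0\}$;
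- polynomials $P_{j,1},\dots,P_{j,H}$, uniform among those of degree at most $D$ over $\mathbb F$.

Define

$$F_j=P_{j,1}(a_{j,1}),\qquad \Delta_{j,i}=\begin{cases}P_{j,i}-P_{j-1,i},& l_j<i\le H,\\ P_{j,i}(0)-P_{j,i+1}(a_{j,i+1}),& 1\le i\le l_j,\end{cases} \tag{4.2}$$

where $P_{j,H+1}(a_{j,H+1})$ stands for $\sigma$. The *record* of step $j$ consists of $l_j$, the points $a_{j,i}$, and the differences $\Delta_{j,i}$. It takes at most $q^{H(D+3)}$ values and depends only on the variables of steps $j-1$ and $j$.

An *$i$-block* runs from a step of level at least $i$ up to, but not including, the next such step. Thus 0-blocks are single steps, and an $i$-block is a union of $(i-1)$-blocks, called its *children*. The *label* of an $i$-block with first step $j$, for $i<H$, is $a_{j,i+1}$. Every 0-block is called *good*. For $i\ge1$, an $i$-block is good if every nonzero element of $\mathbb F$ is the label of one of its good children. The following lemma is proved in the Appendix.

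LEMMA 4.1. (a) *The law of the sequence of records does not depend on $\sigma$. Given the records, let $\mathscr E$ be a set of steps with fewer than $(D+1)^H$ elements in each $H$-block. Then the conditional law of $\{F_j\}_{j\in\mathscr E}$ does not depend on $\sigma$.*

(b) *The first $H$-block beginning at or after a given step is good with probability at least $1/2$.*

(c) *Suppose that a realization with $\sigma=0$ and one with $\sigma=1$ have a common good $H$-block, with the same records on it. Then their symbols $F_j$ differ at $D^H$ or more steps of that block.*

We also use the following case of Corollary 6 of Holroyd and Liggett [10], which states that every non-lattice shift of finite type supports a stationary finitely dependent process.

LEMMA. *For each $M\ge2$ there is a stationary random set $\mathscr T\subset\mathbb Z$ whose successive points are $M$ or $M+1$ apart and whose indicator process is $m_0$-dependent for some $m_0=m_0(M)$.*

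*Proof of Theorem 4.1.* The upper bound follows from Theorem 3.1 with $\gamma=1$ and $B=\sum_j\delta_j$.

For the lower bound we first choose the parameters. Fix $\zeta>0$ with

$$\zeta(2+1/\beta)<\eta,\qquad 3\zeta<1/(1+\beta).$$

Take $q$ so large that $D\ge r^{1-\zeta}$, and put $M=1+\lceil(D+3)/\zeta\rceil$. These choices depend only on $\eta$ and $\beta$.

Let $p_*=\min(p,L^{1/(1+\beta)})$, and let $H\ge1$ be the largest integer for which

$$p_0=\lceil9(M+1)r^H\rceil\le p_* .$$

If there is no such integer and $n$ is large, then $p$ is bounded. The i.i.d. pair with $k=1$ in the proof of Theorem 3.1 then gives the lower bound $cL^{-1/\beta}$, which suffices. Otherwise put

$$k=r^H,\qquad \omega=(AL/D^H)^{1/\beta},\qquad A=\max(1,4/c_3).$$

Then

$$cp_*\le k\le L^{1/(1+\beta)},\qquad kL^{-\zeta}\le D^H\le k,\qquad \omega\ge L^{1/(1+\beta)}. \tag{4.3}$$

We now construct two laws $\mu^\sigma$, $\sigma=0,1$. Attach an independent copy of the variables $(l,a,P)$ to every site of $\mathbb Z$, independently of $\mathscr T$. Use the points of $\mathscr T$ as the steps of the scheme, step 1 being the first positive point.

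There are at most $q^{H(D+3)}\le L^{D+3}$ records. We can therefore write them injectively as words of length $M-1$ over the alphabet $\{1,\dots,\lceil L^\zeta\rceil\}$. Define the *coarse symbol* $\xi_t$ to be 0 at each step. At the next $M-1$ sites let it spell the record of that step, and at the remaining site, if there is one, let it be 1. The *fine symbol* is $F_j$ at step $j$ and 0 at the sites outside $\mathscr T$. We identify $\mathbb F$ with $\{0,\dots,q-1\}$.

Let $V$ have density proportional to $(\sin x/x)^{2s}$, where $s\ge2$ is an integer with $(2s-1)\zeta\ge2$. Let $f_\xi$ be the density of $L^{-2\zeta}\xi+L^{-3\zeta}V$, and put

$$u_F(x)=2q\,I\{\lfloor q\omega x/\pi\rfloor\equiv2F\ (\mathrm{mod}\ 2q)\}. \tag{4.4}$$

The function $u_F$ has period $2\pi/\omega$ and mean 1. The density $f_\xi$ has second moment at most $CL^{-2\zeta}$, and its Fourier transform vanishes for $|t|>2sL^{3\zeta}$. By (4.3), Lemma 3.1 applies for large $n$. Given all the symbols, let the $X_t$ be independent, with density $f_\xi u_F$ at a site with symbols $(\xi,F)$. This defines the stationary law $\mu^\sigma$.

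The symbols at $t$ are determined by $\mathscr T$ and the attached variables on $[t-2M-1,t]$. Hence $\mu^\sigma$ is $m$-dependent with $m=m_0+2M+1$. Since $EX_0^2\le CL^{-2\zeta}$, condition (1.6) holds for large $n$, and both laws belong to $\mathscr C(\delta)$.

Next we show that the observations cannot distinguish them. Apply Lemma 3.1(b) for each value of $\xi$. Condition on $\mathscr T$, the records, and the set of exposed sites in $\{1,\dots,n\}$. The joint law of these objects does not depend on $\sigma$. By Lemma 4.1(a), neither does the conditional law of the observations, unless some $H$-block contains at least $n_1=(D+1)^H$ exposed steps.

Each step has level $H$ with probability $1/k$. Hence, starting from any step, the probability of meeting another exposed step before the current $H$-block ends is at most $\theta k$. The exceptional event thus has probability at most $n\theta(\theta k)^{n_1-1}\le n(\theta k)^{n_1}$. By (4.3), $\theta k\le\exp(-c_3\omega^\beta/2)$ for large $n$. The total variation distance is therefore at most

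$$n\exp(-c_3\omega^\beta D^H/2)=n\exp(-c_3AL/2)\le1/n. \tag{4.5}$$

It remains to separate the two laws. Let $(\mathbf X,\mathbf X')$ be any coupling of $\mu^0_{p_0}$ and $\mu^1_{p_0}$. Extend it by drawing the underlying variables of each process from their conditional law.

Let $j_1<j_2$ be the first two positive steps of level $H$ in the first process. Then $Ej_2=2k$, so $P[j_2>8k]\le1/4$. Let $\Omega_1$ be the event that $j_2\le8k$ and that the $H$-block $[j_1,j_2)$ is good. By Lemma 4.1(b), $P[\Omega_1]\ge1/4$. On $\Omega_1$, the words of the steps $j_1,\dots,j_2$ all lie in $\{1,\dots,p_0\}$.

Let $\Omega_2$ be the event that $|X_t-L^{-2\zeta}\xi_t|\le L^{-2\zeta}/4$ for $1\le t\le p_0$, and likewise for $\mathbf X'$. Then

$$P[\Omega_2^c]\le4qp_0\,P[|V|>L^\zeta/4]\le Cp_0L^{-2}\to0 .$$

On $\Omega_1\cap\Omega_2$ there are two possibilities. If the coarse symbols differ at some site $t$ of the window, then $|X_t-X_t'|\ge L^{-2\zeta}/2$. If they agree throughout the window, then the two realizations have a common good $H$-block with the same records. By Lemma 4.1(c), their fine symbols differ at $D^H$ or more sites, and by (4.4) we have $|X_t-X_t'|\ge\pi/(q\omega)$ at each of them. Hence, for large $n$,

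$$W(\mu^0_{p_0},\mu^1_{p_0})\ge\frac18\min\Big\{\frac{L^{-2\zeta}}2,\ \frac{\pi D^H}{q\omega}\Big\}.$$

By (4.3) we have $1/k\ge(k/L)^{1/\beta}$. Using (1.4) and (4.3), we obtain

$$\bar d_p(\mu^0,\mu^1)\ge c\min\Big\{\frac{L^{-2\zeta}}k,\ \frac{D^H}k\Big(\frac{D^H}L\Big)^{1/\beta}\Big\}\ge cL^{-\zeta(2+1/\beta)}\Big(\frac{p_*}L\Big)^{1/\beta}. \tag{4.6}$$

The last factor is $r_n(p;1)$, and $\zeta(2+1/\beta)<\eta$. The lower bound in (4.1) follows from (4.5), (4.6), and Lemma 1.1. ∎

## APPENDIX

*Proof of Proposition 1.1.* For any block length $w$ there is a sequence $\{X_t^\circ\}_{t\ge1}$ whose successive $w$-blocks are independent with law $\mu_w$, and which satisfies

$$E|X_{aw+j}-X^\circ_{aw+j}|\le\delta_j,\qquad a\ge0,\quad 1\le j\le w. \tag{A.1}$$

To construct block $a$, shift the coupling (1.5) to time $aw$. Draw the first $w$ terms of $X^*$ from their conditional law given $\{X_i\}_{i\le aw+w}$, using fresh randomization. This block is independent of $\{X_i\}_{i\le aw}$ and the earlier randomizations taken together, and hence of the earlier blocks.

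For (b), take $w=k$ and couple each block of $X^\circ$ optimally, and independently, with a block of law $\hat\nu$. Shift all the sequences by an independent offset uniform on $\{0,\dots,k-1\}$. This couples $\mu$ and $\hat\mu$ with expected distance at most $\bar\delta_k+\bar d_k(\hat\nu,\mu)$ in each coordinate.

For (a), put $T=k/b$. Outside $Q$ we have $|\mathbf x|_1\le\sqrt k\,|\mathbf x|_2^2/T$. Therefore any two laws on $R^k$ satisfy

$$\frac{W(\nu,\nu')}k\le\frac1k\int|\mathbf x|_1\,d|\nu-\nu'|\le T|\nu-\nu'|(Q)+\frac1{T\sqrt k}\int_{Q^c}|\mathbf x|_2^2\,d(\nu+\nu'). \tag{A.2}$$

Let $\tilde f=E[\hat f\mid X]$. Since $E[V_b(x-Y_i)\mid X]=b^{-1}K((x-X_i)/b)$, this is the ordinary kernel estimator based on the $N$ windows of $X$. Let $\tilde\nu$ be its law. Define $f^\circ$ and $\nu^\circ$ in the same way from the sequence $X^\circ$ with $w=\ell$.

Under $E\tilde\nu$ and $E\nu^\circ$ each coordinate has second moment at most $C$, and $\hat\nu$ is carried by $Q$. So whenever we use (A.2) below, its last term has expectation at most $Cb$. Also $T\,E\tilde\nu(Q^c)\le Ck/T=Cb$.

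By Parseval's identity, $\|V_b\|_2^2\le\Lambda(b)/(\pi b)$. Given $X$, the summands in (1.7) whose indices differ by at least $k$ are independent. Hence

$$E\|\hat f-\tilde f\|_2^2\le\frac{2k}N\Big(\frac{\Lambda(b)}{\pi b}\Big)^k .$$

Normalizing a nonnegative function at most doubles its $L_1$-distance from a probability density. Thus $|\hat\nu-\tilde\nu|(Q)\le2\int_Q|\hat f-\tilde f|+2\tilde\nu(Q^c)$, and this also holds when the positive part of $\hat f$ vanishes on $Q$. By (A.2) and the Cauchy–Schwarz inequality,

$$k^{-1}EW(\hat\nu,\tilde\nu)\le Cb+CT(k/N)^{1/2}(T\Lambda(b)/b)^{k/2}. \tag{A.3}$$

Each site lies in at most $k$ windows, and $N\ge n/2$. So (A.1) gives

$$k^{-1}EW(\tilde\nu,\nu^\circ)\le N^{-1}\sum_{t=1}^nE|X_t-X_t^\circ|\le4\bar\delta_\ell . \tag{A.4}$$

Windows of $X^\circ$ whose indices differ by at least $2\ell$ are independent. Therefore $E\|f^\circ-Ef^\circ\|_2^2\le(4\ell/N)(\pi b)^{-k}$, and by (A.2),

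$$k^{-1}EW(\nu^\circ,E\nu^\circ)\le Cb+CT(\ell/N)^{1/2}(T/b)^{k/2}. \tag{A.5}$$

All but a fraction $2k/\ell$ of the windows lie inside a single block of $X^\circ$ and so have law $\mu_k$. The laws of the others are within $2k$ of $\mu_k$ in $W$. Smoothing moves each coordinate by at most $Cb$ on average. Hence

$$k^{-1}W(E\nu^\circ,\mu_k)\le Cb+4k/\ell. \tag{A.6}$$

Adding (A.3)–(A.6), and using $k\le\ell=\lfloor\sqrt n\rfloor$ and $\Lambda(b)\ge1$, proves (a). ∎

*Proof of Lemma 3.1.* Let $u$ be bounded, with period $2\pi/\omega$ and mean zero. Its Fejér means converge to it boundedly and almost everywhere, and they involve only the frequencies $j\omega$, $j\ne0$. The Fourier transform of $fu$ therefore vanishes on $(-\omega/2,\omega/2)$. Its value at zero gives (a).

For (b), put $e_i=(f(u_i-1))*h$. By Parseval's identity, $\|f\|_2^2\le\omega/(2\pi)$, and so

$$\|e_i\|_2\le Cq\,\omega^{1/2}\exp\{-c_2(\omega/2)^\beta\}.$$

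Also $|e_i|\le2q\,f*h$. For $T\ge1$, Markov's inequality then gives

$$\|e_i\|_1\le(2T)^{1/2}\|e_i\|_2+Cq\,T^{-\min(\kappa,2)}.$$

With $T=\exp\{c_2(\omega/2)^\beta\}$ we obtain $\|e_i\|_1\le C_3q\exp(-c_3\omega^\beta)$. Consequently $\min_i\,(fu_i)*h$ has integral at least $1-\sum_i\|e_i\|_1\ge1-\theta$. Normalize this minimum to obtain $g_0$, and define $g_i$ by (3.1). ∎

*Proof of Lemma 4.1.* We first undo the changes of memory. Within each $H$-block define polynomials $Z_{j,i}$, for increasing $j$ and decreasing $i$, by

$$Z_{j,i}=\begin{cases}Z_{j-1,i}+\Delta_{j,i},& i>l_j,\\ \text{the constant }\ \Delta_{j,i}+Z_{j,i+1}(a_{j,i+1}),& i\le l_j,\end{cases}$$

where $Z_{j,H+1}(a_{j,H+1})$ stands for 0. The first step of the $H$-block has level $H$, so these polynomials are functions of the records of that block alone.

By (4.2), $P_{j,i}-Z_{j,i}$ does not vary with $j$ on an $i$-block $J$, $i\ge1$. Call this polynomial $S_J$. Define the *value* of $J$ by $v(J)=S_J(0)$, and that of a single step by

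$$v(\{j\})=F_j-Z_{j,1}(a_{j,1}). \tag{A.7}$$

Then (4.2) gives

$$v(J)=\sigma\ \text{ for an $H$-block }J,\qquad v(J')=S_J(a)\ \text{ for a child $J'$ of $J$ with label }a. \tag{A.8}$$

Fix the levels and the points. On an $H$-block, consider the map sending the polynomials $P_{j,i}$ to the differences $\Delta_{j,i}$ together with the nonconstant coefficients of those $P_{j,i}$ with $i\le l_j$. It is a bijection, since (4.2) can be solved for increasing $j$ and decreasing $i$. These nonconstant coefficients are exactly those of the polynomials $S_J$. Hence, for either $\sigma$, the differences and the nonconstant coefficients of all the $S_J$ are independent and uniform. This proves the first assertion of (a). It also shows that distinct $H$-blocks are independent given the records.

Now condition on the records. We claim that if $\mathscr E$ is a subset of an $i$-block $J$ with $|\mathscr E|<(D+1)^i$, then the law of $\{v(\{j\})\}_{j\in\mathscr E}$ generated by (A.8) is the same for every prescribed value of $v(J)$. For $i=0$ the set is empty.

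For $i\ge1$, call a child *heavy* if it contains at least $(D+1)^{i-1}$ points of $\mathscr E$. There are at most $D$ heavy children. The values of $S_J$ at up to $D$ distinct nonzero points are independent and uniform, whatever $S_J(0)$ is. So the joint law of the values of the heavy children does not depend on $v(J)$, even when labels repeat. Given $S_J$, the children are independent, and by induction the contribution of each remaining child has a law that does not depend on its value. This proves the claim. With (A.7) it proves (a).

For (b), suppose that an $(i-1)$-block is good with probability at least $1/2$, as it is for $i=1$. The number of children of an $i$-block is geometric with mean $r$. Independently of this number, the children are i.i.d., and their labels are uniform and independent of whether they are good. There are more than $r/4$ children with probability at least $3/4$. In that case, a given label is carried by no good child with probability at most

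$$(1-1/(2q))^{r/4}\le e^{-r/(8q)}=1/(4q).$$

So the $i$-block is good with probability at least $1/2$, and (b) follows by induction.

For (c), suppose that a good $i$-block, $i\ge1$, has different values in the two realizations. Its two polynomials are then distinct, so they disagree at $q-1-D=D$ or more nonzero points. By (A.8), at least $D$ good children have different values. Starting from the $H$-block, whose values are 0 and 1, we find at least $D^H$ steps with different values. The polynomials $Z_{j,1}$ and the points $a_{j,1}$ are the same in both realizations, so by (A.7) the symbols $F_j$ differ at these steps. ∎
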